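\documentclass{amsart}
\usepackage{amssymb,amsmath,amsthm}
\allowdisplaybreaks
\def\C{\mathbb{C}}
\def\Ch{\widehat{\mathbb{C}}}
\def\R{\mathbb{R}}
\def\E{\mathbf{E}}
\def\bR{\mathbf{R}}
\def\cO{\mathcal{O}}
\def\cE{\mathcal{E}}
\def\cH{\mathcal{H}}
\def\cK{\mathcal{K}}
\def\sd{\mathsf{d}}
\def\sk{\mathsf{k}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\erfc}{\operatorname{erfc}}
\newcommand{\Tr}{\operatorname{Tr}}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\begin{document}
\title[Overlaps and the exponential transform]{Overlaps and the exponential transform for the spherical unitary ensemble with arbitrary positive charges}
\author{Claude}
\date{Autonomous unpublished manuscript}

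\begin{abstract}
The induced spherical unitary ensemble carries two antipodal point charges. We replace them by an arbitrary finite positive measure and show that the eigenvector overlaps are governed by the exponential transform of the equilibrium measure. At every matrix size and every position, a regularised transform gives the moments of order $s<2$ of the diagonal overlap, up to factors depending only on $s$. The transform itself gives the mean off-diagonal overlap, with relative error $O(1/\omega)$ at rescaled distance $\omega\ge1$. No regularity of the droplet is needed. For finitely many point charges proportional to the matrix size $N$, we find the limit law of the diagonal overlap at every point of the sphere. The overlap has order $N$ in the bulk and $\sqrt N$ at a regular edge, and it converges to a constant at cusps, at double points and off the droplet.
\end{abstract}

\maketitle

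\section{Introduction}\label{S1}
The overlaps of left and right eigenvectors measure the sensitivity of the spectrum of a non-normal matrix. Their statistical study goes back to Chalker and Mehlig \cite{CM}. For the complex Ginibre ensemble, the diagonal overlap has order $N$ and an inverse Gamma limit in the bulk \cite{BD,F}. It has order $\sqrt N$ at the edge \cite{F} and order one for a conditioned outlier \cite{DFT}. The conditional expectations are determinantal \cite{ATTZ}. Further results cover the spherical ensemble \cite{D}, the elliptic ensemble \cite{CFW} and matrices with independent entries \cite{O}.

Noda \cite{N} treated the induced spherical ensemble, whose eigenvalues are repelled by charges $aN$ at $0$ and $bN$ at $\infty$ and fill an annulus $r_1\le|z|\le r_2$. In the bulk he found
\begin{equation}\label{Noda}
\frac1N\,\E[\cO_{1,1}\mid\lambda_1=p]\longrightarrow\frac{b(b+1)}{a+b+1}\,\frac{(|p|^2-r_1^2)(r_2^2-|p|^2)}{|p|^2},
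\end{equation}
and across his regimes the overlap has size $N^q$ with $q=1$, $1/2$ or $0$. The right side of \eqref{Noda} has one factor for each hole of the droplet, although the local eigenvalue statistics at $p$ see neither hole. This raises a question. \emph{Of which functional of the droplet are \eqref{Noda} and the exponents $q$ the values, and does that functional govern the overlaps wherever the charges are placed?}

In this note we show that it is the spherical version of the exponential transform, known from operator theory and quadrature domains \cite{GP}, and that it does so for every positive charge distribution. Theorem~\ref{ThmFinite} is non-asymptotic, and its constants depend neither on $N$, nor on the charges, nor on the position. For charges proportional to $N$ it identifies $q$ as the normalised density of the equilibrium measure at $p$, whenever this density exists. Theorem~\ref{ThmLimit} gives the limit laws for finitely many such point charges, including the singular boundary points that appear when holes collide. For two antipodal macroscopic charges it upgrades the bulk and edge means of $\cO_{1,1}$ in \cite{N} to convergence in law.

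Let us comment on the method. The computations in \cite{ATTZ,N} rest on a tridiagonal moment matrix, which comes from radial symmetry. For general point charges the holes are quadrature domains \cite{LD}, and no usable formula for the kernel is available. We start instead from Dubach's product formula \cite{D} and separate near from far eigenvalues, as in \cite{CM,BD}. In those papers and in \cite{DFT}, the far eigenvalues already produce our integral in the case of a disc. Moreover, \cite[Section 4]{DFT} explains the edge exponent heuristically by the fact that the neighbours fill a half-plane.

The main difficulty is that all scales contribute to the overlap, so the mean density must be compared with the equilibrium measure at all scales, across a boundary of unknown shape. The local laws of \cite{AS,BBNY,L} hold at any temperature and with high probability, but in regions where the equilibrium density is bounded below. We prove a local law in expectation that holds everywhere (Proposition~\ref{PropLocal}). It combines a maximum principle with an identity for Lagrange polynomials, a tool we borrow from Ameur \cite{A}.

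\subsubsection*{Organisation of this paper}
Section~\ref{S2} defines the ensemble and its overlaps, and Section~\ref{S3} states the results. The finite $N$ estimates are proved in Section~\ref{S4} and the scaling limits in Section~\ref{S5}. Section~\ref{S6} lists some remaining questions.

\section{Preliminaries}\label{S2}
On the Riemann sphere $\Ch$ we write
\[
dA=\frac{dx\,dy}{\pi},\qquad d\sigma=\frac{dA(z)}{(1+|z|^2)^2},\qquad \sd(z,w)^2=\frac{|z-w|^2}{(1+|z|^2)(1+|w|^2)}.
\]
The probability measure $\sigma$ and the metric $\sd$ are invariant under rotations of the sphere. Let $\Delta f$ denote the distribution $\partial\bar\partial f\,dA$. For a measure $\tau$ of mass $|\tau|$ put
\[
U^\tau(z)=\int\log\sd(z,\zeta)^2\,d\tau(\zeta),\qquad\text{so that}\quad \Delta U^\tau=\tau-|\tau|\sigma .
\]

\subsection{Spherical unitary ensemble with charges}
Let $N\ge2$, let $\nu$ be a finite positive measure on $\Ch$, and set $M=N+|\nu|$. We consider complex $N\times N$ matrices with density proportional to
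\begin{equation}\label{model}
\det(\mathbf 1+\mathbf G\mathbf G^\dagger)^{-(M+N)}\exp\int_{\C}\log\frac{|\det(\mathbf G-a)|^2}{(1+|a|^2)^N}\,d\nu(a).
\end{equation}
The ensemble of \cite{N} is the case $\nu=L\delta_0+(n-N)\delta_\infty$, $M=n+L$. As recalled in the proof of Proposition~\ref{PropSchur}, the eigenvalues, taken in random order, have law
\begin{equation}\label{gas}
\frac1{Z}\prod_{j<k}\sd(\lambda_j,\lambda_k)^2\prod_{k}e^{U^\nu(\lambda_k)}\,d\sigma(\lambda_k).
\end{equation}

The microscopic scale is $M^{-1/2}$, so we put
\[
t_z(\zeta)=M\sd(z,\zeta)^2,\qquad B(z,r)=\{t_z\le r^2\}.
\]
The image of $M\sigma$ under $t_z$ is Lebesgue measure on $[0,M]$. Hence
\begin{equation}\label{area}
\int f(t_z)\,d\tau\le\int_0^\infty f(t)\,dt\qquad\text{if } f\ge0\text{ and }0\le\tau\le M\sigma .
\end{equation}

The equilibrium measure $\mu$ minimises $-\int(\frac12U^\tau+U^\nu)\,d\tau$ among positive measures $\tau$ of mass $N$. Its support $S$ is the droplet, and $\Omega=\Ch\setminus S$. By the Frostman conditions (see \cite[Theorem I.1.3]{ST}, and \cite{BDSW} for the sphere), there is a constant $\ell$ such that
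\[
u=\ell-U^\mu-U^\nu
\]
is $\ge0$ quasi-everywhere and $\le0$ on $S$. Note that $\Delta u=M\sigma-\mu-\nu$. We record a standard consequence.

\begin{lem}\label{LemEq}
We have $\mu\le M\sigma$, $u\ge0$ on $\Ch$, and $u=0$ on $S$. If $\nu$ has finite support, then this support lies in $\Omega$ and $\mu=M\sigma|_S$.
\end{lem}
\begin{proof}
At $z\in S$ both potentials are finite, and every circular mean of $u$ about $z$ is at least $u(z)$. By Jensen's formula, $\mu(D)\le M\sigma(D)$ for arbitrarily small caps $D$ centred at $z$. Differentiation of measures gives $\mu\le M\sigma$, so $U^\mu\in C^1$. Since $U^\nu$ is everywhere the limit of its means, $u\ge0$ everywhere. Finally, let $\nu$ have finite support. Then $u=+\infty$ at the atoms. Elsewhere $u\in W^{2,2}_{\rm loc}$, so $\Delta u$ vanishes almost everywhere on $\{u=0\}$.
\end{proof}

The process \eqref{gas} is determinantal. Let $f_1,\dots,f_N$ be an orthonormal basis of the polynomials of degree less than $N$ for the norm
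\begin{equation}\label{norm}
\|f\|^2=\int|f(\zeta)|^2(1+|\zeta|^2)^{-N-1}e^{U^\nu(\zeta)}\,dA(\zeta).
\end{equation}
The mean counting measure of the eigenvalues is $m=\bR\,\sigma$, where $\bR=\cK e^{U^\nu}$ and
\begin{align}\label{Kdef}
\cK(z)&=\sum_{j}\frac{|f_j(z)|^2}{(1+|z|^2)^{N-1}}\\
&=\frac NZ\int\prod_{k\ge2}\sd(z,\lambda_k)^2\prod_{2\le j<k}\sd(\lambda_j,\lambda_k)^2\prod_{k\ge2}e^{U^\nu(\lambda_k)}d\sigma(\lambda_k).\notag
\end{align}
The function $\cK$ is smooth and strictly positive on $\Ch$.

We write $\E^z$ for conditioning on $\lambda_1=z$. It is defined for every $z$ by normalising the last integrand. Conditioning on $\lambda_1=z$, $\lambda_2=w$ is defined likewise and denoted by $\E^{z,w}$. The remaining eigenvalues then form the determinantal process of the polynomials vanishing at $z$, or at $z$ and $w$. We attach the same superscripts to $\cK$, $\bR$ and $m$. Thus $\cK^{z,w}\le\cK^z\le\cK$, and $m-m^z$ and $m^z-m^{z,w}$ are probability measures.

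For $g\in L^1(m^z)$, Andr\'eief's identity gives
\begin{equation}\label{det}
\E^z\prod_{k\ge2}(1+g(\lambda_k))=\det(\mathbf 1+\mathbf A),\quad \Tr\mathbf A=\int g\,dm^z,\quad\|\mathbf A\|_{\rm HS}^2\le\int|g|^2dm^z,
\end{equation}
where $\mathbf A$ is the compression of multiplication by $g$ to that space of polynomials. If $g\ge-1$, then $\mathbf 1+\mathbf A\ge0$ and the determinant is at most $\exp\int g\,dm^z$. Also, the variance of $\sum_{k\ge2}g(\lambda_k)$ is at most $\int|g|^2dm^z$. The same facts hold under $\E^{z,w}$.

\subsection{Overlaps and the exponential transform}
Let $L_j$ (rows) and $R_j$ (columns) be left and right eigenvectors with $L_jR_k=\delta_{j,k}$. The overlaps are $\cO_{j,k}=(L_jL_k^\dagger)(R_k^\dagger R_j)$. Define
\begin{equation}\label{kdef}
\sk_{z,w}(\zeta)=\frac{(1+z\bar w)(1+|\zeta|^2)}{(z-\zeta)(\bar w-\bar\zeta)}=\frac{\langle\hat z,\hat w\rangle}{\det(\hat z,\hat\zeta)\,\overline{\det(\hat w,\hat\zeta)}},
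\end{equation}
where $\hat z\in\C^2$ is a unit vector proportional to $(z,1)$, so that $\sd(z,w)=|\det(\hat z,\hat w)|$. The second form shows that $\sk$ is rotation invariant, that $\sk_{z,z}/M=1/t_z$, and that $|\sk_{z,w}|/M\le(t_zt_w)^{-1/2}$.

The next result is due to Dubach \cite{D} for $\nu=0$; see also \cite[Section 2.2]{N}. We recall the argument to show that $\nu$ enters only through $M$.

\begin{prop}\label{PropSchur}
Let $Y_2,\dots,Y_N$ be independent of each other and of the eigenvalues, with density $(1+1/M)(1+y/M)^{-M-2}$ on $\R_+$. Thus $\E Y_k=1$ and $\E Y_k^2\le4$. Conditionally on all the eigenvalues,
\begin{align}
\cO_{1,1}&\overset{d}{=}\prod_{k\ge2}\Bigl(1+\frac{Y_k}{t_{\lambda_1}(\lambda_k)}\Bigr),\label{O11}\\
\E[\cO_{1,2}\mid\lambda_1,\dots,\lambda_N]&=-\frac1{t_{\lambda_1}(\lambda_2)}\prod_{k\ge3}\Bigl(1+\frac{\sk_{\lambda_1,\lambda_2}(\lambda_k)}M\Bigr).\label{O12}
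\end{align}
\end{prop}
\begin{proof}
The Schur form $T$ has density proportional to \eqref{model} times $\prod_{j<k}|\lambda_j-\lambda_k|^2$. Let $T_k$ be its upper left $k\times k$ block and $H_k=\mathbf 1+T_kT_k^\dagger$. Write the part of column $k$ above the diagonal as $\mathbf x_k=(1+|\lambda_k|^2)^{1/2}H_{k-1}^{1/2}\mathbf y_k$. The Jacobian is $(1+|\lambda_k|^2)^{k-1}\det H_{k-1}$, and a Schur complement gives
\[
\det H_k=(1+|\lambda_k|^2)(1+|\mathbf y_k|^2)\det H_{k-1}.
\]
So the substitution turns $(\det H_k)^{-M-k}$ into
\[
(\det H_{k-1})^{-M-k+1}(1+|\lambda_k|^2)^{-M-1}(1+|\mathbf y_k|^2)^{-M-k}.
\]
Doing this for $k=N,\dots,2$ yields \eqref{gas}. It also shows that the $\mathbf y_k\in\C^{k-1}$ are unitarily invariant and independent of each other and of the eigenvalues. The squared modulus of one coordinate has the law of $Y_k/M$.

Let $b=(1,b_2,\dots)$ and $c=(0,1,c_3,\dots)$ be the left eigenvectors of $T$ for $\lambda_1$ and $\lambda_2$. Then $\cO_{1,1}=|b|^2$ and $\cO_{1,2}=-\bar b_2\,bc^\dagger$. Their truncations $b^{(k)},c^{(k)}$ satisfy $b^{(k)}T_k=\lambda_1b^{(k)}$ and $c^{(k)}T_k=\lambda_2c^{(k)}$, so
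\[
b^{(k)}H_kb^{(k)\dagger}=(1+|\lambda_1|^2)|b^{(k)}|^2,\qquad b^{(k)}H_kc^{(k)\dagger}=(1+\lambda_1\bar\lambda_2)\,b^{(k)}c^{(k)\dagger}.
\]
Moreover $b_k=b^{(k-1)}\mathbf x_k/(\lambda_1-\lambda_k)$ for $k\ge2$, and $c_k=c^{(k-1)}\mathbf x_k/(\lambda_2-\lambda_k)$ for $k\ge3$. Given the earlier columns, $|b_k|^2$ therefore has the law of $|b^{(k-1)}|^2Y_k/t_{\lambda_1}(\lambda_k)$. For $k\ge3$, the conditional mean of $b_k\bar c_k$ is $b^{(k-1)}c^{(k-1)\dagger}\sk_{\lambda_1,\lambda_2}(\lambda_k)/M$. Both formulas follow by induction, since $b^{(2)}c^{(2)\dagger}=b_2$.
\end{proof}

The prefactor in \eqref{O12} contains the chordal distance, where the arXiv versions of \cite{D,N} print the Euclidean one. The identity $\cO_{1,2}=1-\cO_{1,1}$ for $N=2$ confirms \eqref{O12}. We use \eqref{O11} and \eqref{O12} to define the overlap statistics under $\E^z$ and $\E^{z,w}$ at all points. They are unchanged when $\nu,z,w$ are rotated together.

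We now define the transform and its regularised diagonal value:
\begin{equation}\label{Edef}
\cE(z,w)=\exp\Bigl(\frac1M\int\sk_{z,w}\,d\mu\Bigr),\qquad\cE_*(z)=\exp\int\frac{d\mu}{1+t_z}.
\end{equation}
The first is finite for $z\ne w$, while $\cE(z,z)\in(1,\infty]$. Its reciprocal is the spherical analogue of the exponential transform $\exp(-\int_S(\zeta-z)^{-1}(\bar\zeta-\bar w)^{-1}dA)$ of \cite{GP}. Rotating $w$ to $0$ and averaging over circles gives
\[
\int\sk_{z,0}\,d\sigma=\int_{|z|^2}^\infty\frac{dt}{t(1+t)}=-\log\sd(z,0)^2 .
\]
Consequently, if $\nu$ has finite support,
\begin{equation}\label{Hdef}
\cE(z,w)=\frac{\cH(z,w)}{\sd(z,w)^2},\qquad\text{where}\quad\cH(z,w)=\exp\Bigl(-\int_\Omega\sk_{z,w}\,d\sigma\Bigr).
\end{equation}
We abbreviate $\cH(z)=\cH(z,z)=\exp(-\int_\Omega\sd(z,\zeta)^{-2}d\sigma(\zeta))$.

\section{Main results}\label{S3}
In the first two statements, $N\ge2$ and the finite positive measure $\nu$ are arbitrary, and $C$ is an absolute constant.

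\begin{prop}\label{PropLocal}
Let $z\in\Ch$ and $r\ge2$. If $f\in C^2(\Ch)$ is supported in $B(z,r)$, with $|f|\le1$ and $|\Delta f|\le Mr^{-2}\sigma$, then
\[
\Bigl|\int f\,d(m-\mu)\Bigr|\le C\log r .
\]
\end{prop}

\begin{thm}\label{ThmFinite}
\begin{itemize}
\item[(I)] \textbf{\textup{(Diagonal overlap)}} For each real $s<2$ there is $C_s$, depending only on $s$, such that for all $z\in\Ch$,
\[
C_s^{-1}\,\cE_*(z)^s\le\E^z[\cO_{1,1}^s]\le C_s\,\cE_*(z)^s .
\]
\item[(II)] \textbf{\textup{(Off-diagonal overlap)}} For all $z,w\in\Ch$ with $\omega=\sqrt M\,\sd(z,w)\ge1$,
\[
\E^{z,w}[\cO_{1,2}]=-\frac{\cE(z,w)}{\omega^2}\,(1+\varepsilon),\qquad|\varepsilon|\le\frac C\omega .
\]
\end{itemize}
\end{thm}

For point charges, the main term in (II) is $-\cH(z,w)/(M\sd(z,w)^4)$.

We turn to scaling limits. Let $\nu=N\nu_0$ with $\nu_0$ fixed. Then $M=(1+|\nu_0|)N$, while $S$, $\mu/M$, $u/M$, $\cE$ and $\cH$ do not depend on $N$. Fix $p\in\Ch$ and rotate the sphere so that $p=0$. We call $p\in\partial S$ \emph{regular} if, near $p$, the boundary is a regular analytic arc with $S$ on one side. In that case we also rotate the outer normal to the positive real axis, and put
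\begin{equation}\label{kappa}
\kappa(p)=\exp\int\frac{\mathbf 1_S(\zeta)-\mathbf 1_{\{\re\zeta\le0\}}}{\sd(p,\zeta)^2}\,d\sigma(\zeta)=\lim_{\epsilon\downarrow0}\frac{\cH(-\epsilon)}{2\epsilon}.
\end{equation}
The convergence and the equality are checked in Section~\ref{SEdge}.

Let $\gamma_2$ have density $ye^{-y}$ on $\R_+$. Write $F=F(x)=\frac12\erfc(x/\sqrt2)$ and $\varphi=\varphi(x)=e^{-x^2/2}/\sqrt{2\pi}$. For $x\in\R$, let $Z_x$ have the following density on $y>0$:
\begin{equation}\label{Zx}
\frac{ye^{xy-y^2/2}}{F}\Bigl\{\varphi^2(2+xy-y^2)+\varphi F\bigl(xy^2+(1-x^2)y-3x\bigr)+F^2\bigl((y-x)^2-1\bigr)\Bigr\}.
\end{equation}
This is Fyodorov's edge law \cite[(2.25)]{F}, conditioned on the eigenvalue and written for the reciprocal overlap. Integration by parts gives $\E[1/Z_x]=\varphi/F-x$.

\begin{thm}\label{ThmLimit}
Let $\nu=N\nu_0$ and $p=0$ be as above. Fix $\xi_1\in\C$, condition on $\lambda_1=z=\xi_1/\sqrt M$, and let $N\to\infty$.
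\begin{itemize}
\item[(I)] \textbf{\textup{(Bulk case)}} If $\nu_0$ has finite support and $p\in\operatorname{int}S$, then
\[
\frac{\cO_{1,1}}{M\,\cH(p)}\xrightarrow{d}\frac1{\gamma_2}.
\]
Moreover, for $w=\xi_2/\sqrt M$ with $\xi_2$ fixed and $\rho=|\xi_1-\xi_2|>0$,
\[
\frac{\E^{z,w}[\cO_{1,2}]}{M\,\cH(p)}\longrightarrow-\frac{1-(1+\rho^2)e^{-\rho^2}}{\rho^4(1-e^{-\rho^2})}.
\]
\item[(II)] \textbf{\textup{(Regular edge case)}} If $\nu_0$ has finite support and $p\in\partial S$ is regular, then
\[
\frac{\cO_{1,1}}{\sqrt M\,\kappa(p)}\xrightarrow{d}\frac1{Z_x},\qquad x=2\re\xi_1 .
\]
\item[(III)] \textbf{\textup{(Thin case)}} If $\nu_0$ is arbitrary and $\cE(p,p)<\infty$, then
\[
\cO_{1,1}\longrightarrow\cE(p,p)\quad\text{in probability}.
\]
\end{itemize}
In each case the moments of order $s<2$ of the normalised diagonal overlap converge as well. If $\nu_0$ has finite support, every $p\in\Ch$ falls under one of the three cases. In particular, all non-regular boundary points fall under \textup{(III)}.
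\end{thm}

\begin{cor}\label{Cor}
Let $\nu=N\nu_0$ with $\nu_0$ fixed.
\begin{itemize}
\item[(I)] \textbf{\textup{(Exponent)}} Suppose that $\mu(D)/(M\sigma(D))\to q$ as the cap $D$ centred at $p$ shrinks. Then $\E^p[\cO_{1,1}]=N^{q+o(1)}$, and $\log\cO_{1,1}/\log N\to q$ in probability given $\lambda_1=p$. Every $q\in[0,1]$ occurs.
\item[(II)] \textbf{\textup{(Disjoint holes)}} Let $\nu=M\sum_j\alpha_j\delta_{a_j}$ be a finite sum such that the caps $\{\sd(\cdot,a_j)^2<\alpha_j\}$ are disjoint. Then
\begin{equation}\label{product}
\cH(z)=\prod_j\Bigl(1-\frac{\alpha_j}{\sd(z,a_j)^2}\Bigr),\qquad z\in\operatorname{int}S .
\end{equation}
If there are exactly two caps and they touch at $p$, then
\[
\cE(p,p)=\sqrt{\frac{(1-\alpha_1)(1-\alpha_2)}{\alpha_1\alpha_2}} .
\]
\item[(III)] \textbf{\textup{(Overlaps determine the droplet)}} Suppose that two finitely supported $\nu_0$ give the same function $\lim M^{-1}\E^z[\cO_{1,1}]$ on an open disc contained in both droplets. Then the droplets coincide.
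\end{itemize}
\end{cor}

\begin{rem}[The induced spherical ensemble]
Take $a_1=0$, $a_2=\infty$ and $(\alpha_1,\alpha_2)=(a,b)/(a+b+1)$. Then $M/N$ times \eqref{product} is \eqref{Noda}. By \eqref{kappa}, $\kappa^2M/N$ equals $\frac{a+b+1}{(a+1)b}$ on the outer circle and $\frac{a+b+1}{a(b+1)}$ on the inner one, in agreement with the edge constants of \cite{N}. Theorem~\ref{ThmFinite} also accounts for the other two regimes there. In the weakly non-unitary regime $S$ is a band of width $O(M^{-1/2})$, so $\cE_*$ is bounded. At the singular origin the inner hole has bounded $M\sigma$-measure, so $\cE_*\asymp N$.
\end{rem}

\begin{rem}[The Ginibre ensemble]\label{RemGin}
Take $\nu=c\delta_\infty$, so that $S=B(0,\sqrt N)$, and let $c\to\infty$ with $N$ fixed. Then $\sqrt M\mathbf G$ tends to a Ginibre matrix with entries of variance one. The conditional eigenvalue densities converge with all their moments, and the $Y_k$ become exponential. In the limit
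\[
t_z(\zeta)=|z-\zeta|^2,\qquad\frac{\sk_{z,w}(\zeta)}M=\frac1{(z-\zeta)(\bar w-\bar\zeta)},\qquad d\mu=\mathbf 1_{\{|\zeta|^2\le N\}}dA .
\]
Since the constants in Section~\ref{S4} do not depend on $\nu$, its estimates hold for this ensemble too. For example,
\[
\E^{z,w}[\cO_{1,2}]=-\frac{N-z\bar w}{|z-w|^4}\bigl(1+O(|z-w|^{-1})\bigr)
\]
uniformly for $|z|,|w|\le\sqrt N$ and $|z-w|\ge1$. This is the Chalker--Mehlig formula on the closed disc.
\end{rem}

\section{Finite $N$ analysis: Proofs of Proposition~\ref{PropLocal} and Theorem~\ref{ThmFinite}}\label{S4}
In this section $C$ denotes absolute constants. We work with the continuous functions
\[
h=U^m-U^\mu,\qquad v=\log M-\log\cK+U^\mu-\ell,\qquad\Lambda_z=\log(1+t_z).
\]
They satisfy $\Delta h=m-\mu$ and $\bR=Me^{-u-v}$.

\subsection{A local law without regularity}
We begin with versions of the classical pointwise bounds for weighted polynomials.

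\begin{lem}\label{LemUpper}
We have $v\ge0$. In particular $\bR\le Me^{-v}\le M$ and $\bR\le Me^{-u}$. Moreover $\bR^z\le M\min(1,6t_z)$.
\end{lem}
\begin{proof}
For a polynomial $f$, the function $\Psi=|f|^2e^{U^\nu}(1+|\zeta|^2)^{|\nu|}$ is subharmonic on $\C$. Hence
\[
\|f\|^2=\int\Psi\,(1+|\zeta|^2)^{-M-1}dA\ge\Psi(0)/M .
\]
This gives $\bR(0)\le M$, and $\bR\le M$ everywhere by rotation. So $v\ge0$ on $S$. Since $\Delta\log\cK\ge-(N-1)\sigma$, the function $v$ is superharmonic in $\Omega$, and therefore $v\ge0$ everywhere.

For the last claim let $z=0$. The function $\bR^z(\zeta)(1+|\zeta|^2)^{M-1}/|\zeta|^2$ extends subharmonically to $\C$ and is at most $eM^2$ on the circle $|\zeta|^2=1/M$. So $\bR^z\le eM^2|\zeta|^2\le6Mt_z$ inside that circle. Outside it, $t_z\ge1/2$.
\end{proof}

The next lemma shows that $h$ and $-v$ have nearly the same oscillation.

\begin{lem}\label{LemLagrange}
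For all $z,w\in\Ch$, we have $|(h+v)(z)-(h+v)(w)|\le\Lambda_z(w)+2$.
\end{lem}
\begin{proof}
By \eqref{Kdef},
\[
\E^w\prod_{k\ge2}\frac{t_z(\lambda_k)}{t_w(\lambda_k)}=\frac{\cK(z)}{\cK(w)} .
\]
Jensen's inequality gives $\int\log(t_z/t_w)\,dm^w\le\log\cK(z)-\log\cK(w)$.

By the triangle inequality, $t_z/t_w\le2(1+t_z(w))\max(1,1/t_w)$. As $m-m^w$ is a probability measure bounded by $M\sigma$, \eqref{area} yields
\[
\int\log(t_z/t_w)\,d(m-m^w)\le\log2+\Lambda_z(w)+1 .
\]
Adding the two bounds, we get
\[
U^m(z)-U^m(w)\le\log\cK(z)-\log\cK(w)+\Lambda_z(w)+2 .
\]
Now $h+v$ equals $U^m-\log\cK$ up to a constant, and $z,w$ may be exchanged.
\end{proof}

A bounded amount of equilibrium mass nearby is enough to control $v$.

\begin{lem}\label{LemLower}
If $r\ge2$ and $\mu(B(z,r))\ge4$, then $v(z)\le C\log r$.
\end{lem}
\begin{proof}
Choose a measure $0\le\tau\le\mu$ of mass $4$ on $B(z,r)$ and put $P(w)=\int\log t_w\,d\tau$. Write $\log t_w=\Lambda_w-\log(1+1/t_w)$. On $B(z,r)$ we have $|\Lambda_w-\Lambda_z(w)|\le\log(2+2r^2)$, and $\int\log(1+1/t_w)\,d\tau\le C$ by \eqref{area}. Hence
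\begin{equation}\label{Pbound}
|P-4\Lambda_z|\le C\log r\quad\text{on }\Ch .
\end{equation}

For $z=0$ we have $1+t_z=(1+(M+1)|\zeta|^2)/(1+|\zeta|^2)$. So for every $z$,
\[
\Delta\Lambda_z=\bigl((M+1)e^{-2\Lambda_z}-1\bigr)\sigma .
\]
The continuous function $\Theta=(h+v)(z)-h-P+\Lambda_z$ thus satisfies
\[
\Delta\Theta=\mu-m-\tau+4\sigma+\Delta\Lambda_z\ge\bigl(3+Me^{-2\Lambda_z}-Me^{-v}\bigr)\sigma .
\]
Let $w$ be a maximum point of $\Theta$ on $\Ch$. Then $v(w)\le2\Lambda_z(w)$, since otherwise $\Delta\Theta\ge3\sigma$ near $w$, contrary to the maximum principle. By Lemma~\ref{LemLagrange},
\[
v(z)-P(z)=\Theta(z)\le\Theta(w)\le(v+2\Lambda_z-P)(w)+2\le(4\Lambda_z-P)(w)+2 .
\]
Now apply \eqref{Pbound} at $w$ and at $z$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{PropLocal}]
Suppose first that $\mu(B(z,5r))\ge4$. Lemma~\ref{LemLower}, with radius $6r$, gives $0\le v\le C\log r$ on $B(z,r)$. By Lemma~\ref{LemLagrange}, $|h-h(z)|\le C\log r$ there. Therefore
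\[
\Bigl|\int f\,d(m-\mu)\Bigr|=\Bigl|\int(h-h(z))\,\Delta f\Bigr|\le C\log r .
\]

Suppose now that $\mu(B(z,5r))<4$. It suffices to prove $m(B(z,r))\le C\log r$. If $25r^2\ge M$, then $B(z,5r)=\Ch$ and $N<4$. If $v\ge\log r^2$ on $B(z,r)$, then $m(B(z,r))\le1$ by Lemma~\ref{LemUpper}. So we may assume that $25r^2<M$ and that $v(y)<\log r^2$ for some $y\in B(z,r)$.

Since $v\ge0$, Lemma~\ref{LemLagrange} gives $h-h(y)\le C\log r$ on the circle $\{t_y=16r^2\}$. By Jensen's formula,
\[
\int G\,d(m-\mu)\le C\log r,\qquad\text{where}\quad G=\log_+\frac{16r^2(M-t_y)}{t_y(M-16r^2)} .
\]
The function $G$ is supported in $B(y,4r)\subset B(z,5r)$ and is at most $C\log r+\log_+(1/t_y)$. So $\int G\,d\mu\le C\log r$ by \eqref{area}. Finally $G\ge\log4$ on $B(y,2r)\supset B(z,r)$, which gives the required bound on $m$.
\end{proof}

We shall use the proposition in a summed form. Fix a smooth $\chi:\R_+\to[0,1]$ equal to $1$ on $[0,1]$ and to $0$ on $[4,\infty)$. Put $\chi_r=\chi(t_z/r^2)$. Below, $\nabla$ is the spherical derivative.

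\begin{lem}\label{LemSum}
Let $\beta\in\{\frac12,1\}$. Let $f\in C^2(\Ch\setminus\{z\})$ satisfy $|\nabla^jf|\le t_z^{-\beta}\sd(z,\cdot)^{-j}$ for $j=0,1,2$. Then for $r\ge1$,
\[
\Bigl|\int(1-\chi_r)f\,d(m-\mu)\Bigr|\le Cr^{-2\beta}\log2r .
\]
\end{lem}
\begin{proof}
Write $1-\chi_r$ as the finite sum of $\chi_{2r'}-\chi_{r'}$ over $r'=r,2r,4r,\dots$. The function $(\chi_{2r'}-\chi_{r'})f$ is supported in $\{r'\le\sqrt{t_z}\le4r'\}$. It is bounded by $C(r')^{-2\beta}$, and its Laplacian by $CM(r')^{-2\beta-2}\sigma$. By Proposition~\ref{PropLocal} it contributes at most $C(r')^{-2\beta}\log4r'$. Sum over $r'$.
\end{proof}

The lemma applies, with $\beta=1$, to a constant multiple of $1/(1+t_z)$. Taking $r=1$, and using \eqref{area} and $|m-m^z|=1$, we obtain
\begin{equation}\label{key}
\Bigl|\int\frac{dm^z}{1+t_z}-\log\cE_*(z)\Bigr|\le C .
\end{equation}

\subsection{Proof of Theorem~\ref{ThmFinite}}
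\begin{proof}[Proof of \textup{(I)}]
Let $g_s(t)=\E(1+Y_2/t)^s-1>-1$. For $y\ge0$ and $s<2$, Taylor's formula gives $|(1+y)^s-1-sy|\le C_sy^2$. Since $\E Y_2=1$ and $\E Y_2^2\le4$,
\[
\Bigl|g_s(t)-\frac s{1+t}\Bigr|\le\begin{cases}C_s\,t^{-2},&t\ge1,\\ C_s\,t^{-\max(s,0)},&t\le1.\end{cases}
\]
As $s<2$, the right side is integrable against $\min(1,6t)\,dt$. By \eqref{O11}, \eqref{det}, Lemma~\ref{LemUpper} and \eqref{key},
\[
\E^z[\cO_{1,1}^s]\le\exp\int g_s(t_z)\,dm^z\le C_s\,\cE_*(z)^s .
\]
The lower bounds follow from the upper bounds at $s=\pm1$. Indeed, by Jensen's inequality $\E^z[\cO_{1,1}^s]$ is at least $(\E^z[\cO_{1,1}^{-1}])^{-s}$ if $s\ge0$, and at least $(\E^z[\cO_{1,1}])^s$ if $s\le0$.
\end{proof}

\begin{proof}[Proof of \textup{(II)}]
Let $g=\sk_{z,w}/M$. By \eqref{O12} and \eqref{det}, $\E^{z,w}[\cO_{1,2}]=-\omega^{-2}\det(\mathbf 1+\mathbf A)$. We have
\begin{equation}\label{gsq}
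|g|^2\le\frac1{t_z+t_w}\Bigl(\frac1{t_z}+\frac1{t_w}\Bigr),\qquad t_z+t_w\ge\frac{\omega^2}2 .
\end{equation}
Since $m^{z,w}$ is bounded by both $m^z$ and $m^w$, Lemma~\ref{LemUpper} gives
\[
\|\mathbf A\|_{\rm HS}^2\le2\int_0^\infty\frac{\min(1,6t)\,dt}{t\max(t,\omega^2/2)}\le\frac{C\log2\omega}{\omega^2}.
\]
The eigenvalues $x_j$ of $\mathbf A$ satisfy $\sum|x_j|^2\le\|\mathbf A\|_{\rm HS}^2$. Hence
\[
\det(\mathbf 1+\mathbf A)\,e^{-\Tr\mathbf A}=\prod_j(1+x_j)e^{-x_j}=1+O(\omega^{-2}\log2\omega).
\]
It remains to show that $\int g\,d(m^{z,w}-\mu)=O(1/\omega)$.

Split $g=g_1+g_2$ with $g_1=g\,t_w/(t_z+t_w)$. By \eqref{kdef},
\[
g_1(\zeta)=\frac{\langle\hat z,\hat w\rangle\det(\hat w,\hat\zeta)}{M\det(\hat z,\hat\zeta)\,D^2},\qquad D^2=\sd(z,\zeta)^2+\sd(w,\zeta)^2,
\]
so $g_1$ is smooth away from $z$. Choose $\hat\zeta$ smoothly in a local chart. For $j\le2$, the $j$-th derivatives of $\det(\hat w,\hat\zeta)$, $D^{-2}$ and $1/\det(\hat z,\hat\zeta)$ are $O(D^{1-j})$, $O(D^{-2-j})$ and $O(\sd(z,\zeta)^{-1-j})$, respectively. Also $D\ge\sd(z,\zeta)$ and $D\ge\omega/\sqrt{2M}$. Thus
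\[
|\nabla^jg_1|\le C\omega^{-1}t_z^{-1/2}\sd(z,\cdot)^{-j},\qquad j=0,1,2.
\]
Lemma~\ref{LemSum} now bounds $\int(1-\chi_1)g_1\,d(m-\mu)$ by $C/\omega$. By \eqref{area}, the same bound holds for $\int\chi_1|g_1|\,d(m+\mu)$. It also holds for $\int|g_1|\,d(m-m^{z,w})$, because this measure has mass $2$ and is at most $M\sigma$. The function $g_2$ is the conjugate of $g_1$ with $z$ and $w$ exchanged, so the same estimates apply to it.
\end{proof}

\section{Proof of the scaling limits}\label{S5}
From now on $\nu=N\nu_0$ and $p=0$, and constants may depend on $\nu_0,\xi_1,\xi_2$. We use the rescaled variable $\xi=\sqrt M\zeta$.

We first need the local limit of the eigenvalues. At the edge this is the Faddeeva kernel, which Cronvall and Wennman \cite[Theorem B]{CW} obtain for real-analytic potentials whose droplet has an everywhere regular boundary. Our potentials have poles and our droplets may be singular away from $p$, so we give a proof. The upper bound is their argument.

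\begin{lem}\label{LemKernel}
In cases \textup{(I)} and \textup{(II)} of Theorem~\ref{ThmLimit}, the rescaled eigenvalues have, locally, a correlation kernel $\widetilde K$ with respect to $(1+|\xi|^2/M)^{-M-1}dA$ such that, locally uniformly,
\[
\widetilde K(\xi,\eta)\longrightarrow K_\infty(\xi,\eta)=\begin{cases}e^{\xi\bar\eta}&\text{(bulk)},\\ e^{\xi\bar\eta}F(\xi+\bar\eta)&\text{(edge)}.\end{cases}
\]
\end{lem}
\begin{proof}
A fixed disc about $0$ contains no charge. On it, $e^{U^\nu}(1+|\zeta|^2)^{|\nu|}=|W|^2$ with $W$ holomorphic and zero-free. Put $\tilde f(\xi)=M^{-1/2}(fW)(\xi/\sqrt M)$. On that disc the integrand of \eqref{norm} becomes $|\tilde f|^2(1+|\xi|^2/M)^{-M-1}dA(\xi)$. We take $\widetilde K(\xi,\eta)=\sum_j\tilde f_j(\xi)\overline{\tilde f_j(\eta)}$, so that
\[
\widetilde K(\xi,\xi)=\max\{|\tilde f(\xi)|^2:\ \deg f<N,\ \|f\|=1\}.
\]

Set $u_\infty=0$ and $I=\R$ in the bulk, and $u_\infty(\xi)=2(\re\xi)_+^2$ and $I=(-\infty,0)$ at the edge. In both cases, for $\xi/\sqrt M$ near $0$,
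\begin{equation}\label{Taylor}
u(\xi/\sqrt M)=u_\infty(\xi)+O(|\xi|^3/\sqrt M).
\end{equation}
In the bulk this is trivial. At the edge, $\partial\bar\partial(u/M)=(1+|\zeta|^2)^{-2}$ in $\Omega$ near $0$, and $u$ and $\nabla u$ vanish on the analytic arc. So $u/M$ is smooth up to the arc, and \eqref{Taylor} is its Taylor expansion.

The Bargmann transform
\[
\mathcal B\psi(\xi)=(2\pi)^{-1/4}e^{-\xi^2/2}\int_\R e^{\xi s-s^2/4}\psi(s)\,ds
\]
maps $L^2(\R)$ unitarily onto the entire functions in $L^2(e^{-|\xi|^2}dA)$. A Gaussian integral shows that $\mathcal BL^2(I)$ has reproducing kernel $K_\infty$.

\emph{Upper bound.} If $\|f\|=1$, then $|\tilde f(\xi)|^2\le e^{|\xi|^2-u(\xi/\sqrt M)}$ by Lemma~\ref{LemUpper}. So the $\tilde f$ form a normal family, and by Fatou's lemma each limit is $\mathcal B\psi$ with $\|\psi\|_2\le1$. At the edge, \eqref{Taylor} gives $|e^{\xi^2/2}\mathcal B\psi(\xi)|\le1$ for $\re\xi\ge0$. By the Paley--Wiener theorem, $\psi$ then vanishes on $\R_+$. In both cases $\limsup\widetilde K(\xi,\xi)\le K_\infty(\xi,\xi)$.

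\emph{Lower bound.} Let $0\ne\psi\in C_c^\infty(I)$. Integrating by parts, for every $n$ we have
\[
|\mathcal B\psi(\xi)|^2e^{-|\xi|^2}\le C_n(1+|\xi|)^{-n}e^{-2(\re\xi)^2}\max_{s\in\operatorname{supp}\psi}e^{2s\re\xi}.
\]
Hence $|\mathcal B\psi|^2e^{-|\xi|^2+u_\infty}$ decays faster than any power of $|\xi|$. Put $r=M^{1/10}$ and define a smooth compactly supported $f_0$ by $\tilde f_0=\chi(|\xi|^2/r^2)\mathcal B\psi$. For $|\xi|\le2r$, the error in \eqref{Taylor} is $o(1)$ and $(1+|\xi|^2/M)^{-M-1}=e^{-|\xi|^2}(1+o(1))$. In particular $\|f_0\|\to\|\psi\|_2$.

The weight in \eqref{norm} is $e^{-\Phi-u}$, where $\Phi=U^\mu-\ell+(N+1)\log(1+|\zeta|^2)$. The function $\Phi-\log(1+|\zeta|^2)$ is subharmonic on $\C$. By H\"ormander's estimate \cite[Section 4.2]{H}, there is $e_0$ with $\bar\partial e_0=\bar\partial f_0$ and
\begin{align*}
\|e_0\|^2\le\int|e_0|^2e^{-\Phi}dA&\le\int|\bar\partial f_0|^2(1+|\zeta|^2)^2e^{-\Phi}dA\\
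&\le CM\int_{r\le|\xi|\le2r}|\mathcal B\psi|^2e^{-|\xi|^2+u_\infty}dA\longrightarrow0 .
\end{align*}
The entire function $f=f_0-e_0$ lies in $L^2(e^{-\Phi}dA)$. As $U^\mu$ is bounded, $f$ is a polynomial of degree less than $N$. We have $\|f\|\to\|\psi\|_2$, and $\tilde f\to\mathcal B\psi$ locally in $L^2$, hence pointwise. Taking the supremum over $\psi$ gives $\liminf\widetilde K(\xi,\xi)\ge K_\infty(\xi,\xi)$.

The kernels form a normal family in $(\xi,\bar\eta)$, and every limit is determined by its diagonal. The lemma follows.
\end{proof}

Next we separate the scales. Using \eqref{O11}, write $\log(\cO_{1,1}/\cE_*(z))=X_r^{\rm near}+X_r^{\rm far}$, where
\[
X_r^{\rm near}=\sum_{k\ge2}\chi_r(\lambda_k)\log\Bigl(1+\frac{Y_k}{t_z(\lambda_k)}\Bigr)-\int\frac{\chi_r\,d\mu}{1+t_z}
\]
and $X_r^{\rm far}$ has $1-\chi_r$ in place of $\chi_r$.

\begin{lem}\label{LemFar}
For $r\ge1$ we have $\E^z[(X_r^{\rm far})^2]\le C/r^2$ with $C$ absolute. The same holds for the Ginibre ensemble.
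\end{lem}
\begin{proof}
Condition first on the eigenvalues, and use the variance bound after \eqref{det}. The variance of $X_r^{\rm far}$ is then at most
\[
\int_{\{t_z\ge r^2\}}\E\log^2(1+Y_2/t_z)\,dm^z\le4/r^2 .
\]
To bound the mean we make three replacements. Replacing $\E\log(1+Y_2/t_z)$ by $1/(1+t_z)$ costs $O(r^{-2})$, since they differ by $O(t_z^{-2})$. Replacing $m^z$ by $m$ costs at most $r^{-2}$. Replacing $m$ by $\mu$ costs $O(r^{-2}\log2r)$ by Lemma~\ref{LemSum}. The Ginibre case follows from Remark~\ref{RemGin}.
\end{proof}

In cases (I) and (II) we compare with the Ginibre ensemble of Remark~\ref{RemGin}, conditioned at a point $z'$. In the bulk $z'=\xi_1$. At the edge $z'=\sqrt N+\xi_1+o(1)$, chosen so that $|z'|=\sqrt N+\re\xi_1$. Seen from $0$ or from $\sqrt N$, respectively, the Ginibre kernel has the same limit $K_\infty$, up to a cocycle \cite{FH}. In both ensembles the rescaled $\mu$ tends to $dA$ on the plane or on the left half-plane.

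The conditioned kernels are Schur complements, and $K_\infty$ is strictly positive definite. So the two conditioned processes have the same limit in law, and this limit almost surely has no point at the conditioning points. For fixed $r$, the variable $X_r^{\rm near}$ therefore has the same limit law in both ensembles. Letting $r\to\infty$ and using Lemma~\ref{LemFar}, we get, for every bounded Lipschitz $f$,
\begin{equation}\label{compare}
\E^zf\Bigl(\log\frac{\cO_{1,1}}{\cE_*(z)}\Bigr)-\E^{z'}_{\rm Gin}f\Bigl(\log\frac{\cO_{1,1}}{\cE_*^{\rm Gin}(z')}\Bigr)\longrightarrow0 .
\end{equation}
In all three cases of Theorem~\ref{ThmLimit}, the normalisation will turn out to be comparable to $\cE_*(z)$. The convergence of moments then follows from the uniform integrability in Theorem~\ref{ThmFinite}(I).

\subsection{Proof of Theorem~\ref{ThmLimit} in the bulk case}
Since $\mu=M\sigma|_S$,
\[
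\log\cE_*(z)=\log(1+M)-\int_\Omega\frac{d\sigma}{M^{-1}+\sd(z,\cdot)^2},
\]
so $\cE_*(z)\sim M\cH(p)$. Likewise $\cE_*^{\rm Gin}(z')\sim N$. For the Ginibre ensemble, $\cO_{1,1}/N\to1/\gamma_2$ in law \cite[Theorem 1.1]{BD}. The first claim follows from \eqref{compare}.

For the second claim let $g=\sk_{z,w}/M$ and $\Pi=\cE_*(z)^{-1}\prod_{k\ge3}(1+g(\lambda_k))$. After rotating $w$ to $0$ we have $g\,t_z=(1-\bar z/\bar\zeta)/(1+|z|^2)$. Hence there is $r_0$ such that, outside $B(z,r_0)$,
\begin{equation}\label{gfar}
|g|\le\tfrac12,\qquad g=\frac1{1+t_z}+O(t_z^{-3/2}).
\end{equation}
Apply \eqref{det} to $|1+g|^2-1$. Using \eqref{gsq} and Lemma~\ref{LemUpper} inside $B(z,r_0)$, and \eqref{gfar} and \eqref{key} outside, we find
\[
\E^{z,w}|\Pi|^2\le\cE_*(z)^{-2}\exp\int(2\re g+|g|^2)\,dm^{z,w}\le C .
\]

For $r\ge r_0$ put
\[
X_r=\sum_{k\ge3}(1-\chi_r(\lambda_k))\log(1+g(\lambda_k))-\int\frac{1-\chi_r}{1+t_z}\,d\mu .
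\]
By \eqref{gfar}, the proof of Lemma~\ref{LemFar} gives variance $O(r^{-2})$ and mean $O(r^{-1})$ for $X_r$. So $\Pi e^{-X_r}-\Pi\to0$ in probability as $r\to\infty$, uniformly in $N$. The same bounds hold for the Ginibre ensemble conditioned at $\xi_1,\xi_2$.

The variable $\Pi e^{-X_r}$ involves only the eigenvalues and the measure $\mu$ in $B(z,2r)$, so it has the same limit law in both ensembles. By uniform integrability, the difference of the two means of $\Pi$ tends to $0$. For the Ginibre ensemble, \cite[Theorem 1.3]{BD} states that $N^{-1}\E^{\xi_1,\xi_2}[\cO_{1,2}]$ converges to the right side of the claimed formula. We conclude by \eqref{O12}. \qed

\subsection{Proof of Theorem~\ref{ThmLimit} in the regular edge case}\label{SEdge}
Let $S_0=\{\re\zeta\le0\}$. Near $0$, the symmetric difference of $S$ and $S_0$ lies in $\{|\re\zeta|\le C|\zeta|^2\}$. So the integral in \eqref{kappa} converges absolutely. As $S_0$ contains half of each circle about $0$, dominated convergence gives
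\[
\log\cE_*(0)=\tfrac12\log(1+M)+\log\kappa(p)+o(1).
\]
For the Ginibre ensemble, polar coordinates about $\sqrt N$ give
\[
\log\cE_*^{\rm Gin}(\sqrt N)=\frac1{2\pi}\int_{-\pi/2}^{\pi/2}\log(1+4N\cos^2\theta)\,d\theta=\tfrac12\log N+o(1).
\]
Next, $(1+t_z)^{-1}-(1+t_0)^{-1}=O((1+t_0)^{-3/2})$. So $\cE_*(z)/\cE_*(0)$ and $\cE_*^{\rm Gin}(z')/\cE_*^{\rm Gin}(\sqrt N)$ have the common limit
\[
\exp\int_{\{\re\xi<0\}}\Bigl(\frac1{1+|\xi-\xi_1|^2}-\frac1{1+|\xi|^2}\Bigr)dA(\xi).
\]
By \cite[(2.25)]{F}, the conditional density of $\sqrt N/(\cO_{1,1}-1)$ in the Ginibre ensemble converges pointwise to \eqref{Zx}. By Scheff\'e's lemma it converges in law, and \eqref{compare} proves (II).

It remains to check the equality in \eqref{kappa}. For a cap $D=\{\sd(\cdot,a)^2<\alpha\}$ and $z\notin\overline D$,
\begin{equation}\label{cap}
\exp\Bigl(-\int_D\frac{d\sigma}{\sd(z,\cdot)^2}\Bigr)=1-\frac\alpha{\sd(z,a)^2}.
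\end{equation}
Indeed, for $a=\infty$, averaging over circles turns the integral into
\[
\int_{1/\alpha-1}^\infty\frac{(1+|z|^2)\,dt}{(t-|z|^2)(1+t)}=-\log\bigl(1-\alpha(1+|z|^2)\bigr).
\]
The complement of $S_0$ is the cap with $a=1$ and $\alpha=1/2$. Hence
\[
\cH(-\epsilon)=\frac{2\epsilon}{(1+\epsilon)^2}\exp\int\frac{\mathbf 1_S-\mathbf 1_{S_0}}{\sd(-\epsilon,\cdot)^2}\,d\sigma .
\]
On the symmetric difference we have $\sd(-\epsilon,\cdot)\ge c\,\sd(0,\cdot)$ for small $\epsilon$, so dominated convergence applies. \qed

\subsection{Proof of Theorem~\ref{ThmLimit} in the thin case}
The hypothesis says that $\sd(p,\cdot)^{-2}$ is integrable against the fixed measure $\mu/M$. Since $t_p\le C(1+t_z)$, dominated convergence gives $\cE_*(z)\to\cE(p,p)$. It also gives, for each fixed $r$,
\begin{equation}\label{nomass}
\mu(B(z,r))\le C(1+r^2)\int_{B(z,r)}\frac{d\mu}{t_p}\longrightarrow0 .
\end{equation}

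We claim that $m^z(B(z,r))\to0$ too. This is a conditioned form of the triviality of microscopic limits at singular boundary points \cite{AKMW}. Put $\Gamma=\log(\cK^z/\cK)-v$. Then
\[
\Gamma\le0,\qquad\bR^z\le Me^\Gamma,\qquad\Delta\Gamma\ge\delta_z-\mu,
\]
where the last inequality holds because all polynomials defining $\cK^z$ vanish at $z$. Rotate $z$ to $0$, and let $\tilde\mu\le dA$ be the rescaled measure $\mu$. The maximum principle on the disc $\{|\xi|<r'\}$ yields
\[
\Gamma(\xi/\sqrt M)\le\log\frac{|\xi|^2}{r'^2}+\int_{\{|\eta|<r'\}}\log\frac{4r'^2}{|\xi-\eta|^2}\,d\tilde\mu(\eta).
\]
By \eqref{nomass} and $\tilde\mu\le dA$, the integral tends to $0$ uniformly in $\xi$. Since $r'$ is arbitrary, $\bR^z/M\to0$ uniformly on $B(z,r)$, which proves the claim. Thus $X_r^{\rm near}\to0$ in probability for each $r$, and Lemma~\ref{LemFar} gives (III).

Finally, let $\nu_0$ have finite support. Clearly $\cE(p,p)<\infty$ for $p\in\Omega$. Let $p=0\in\partial S$. Near $0$ the function
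\[
\phi(\zeta)=\frac{\bar\zeta}{1+|\zeta|^2}-\frac{\partial u(\zeta)}M
\]
is continuous, and it is holomorphic in $\Omega$. Since $\partial u=0$ on $S$, we have $\phi/(1-\zeta\phi)=\bar\zeta$ on $\partial\Omega$. So $\Omega$ has a local Schwarz function.

By Sakai's regularity theorem \cite{S}, one of the following then holds near $p$:
\begin{itemize}
\item $p$ is regular;
\item $S$ is contained in an analytic arc;
\item $S$ is the region between two tangent analytic arcs (a double point);
\item $S$ is the inside of an analytic cusp that points into $\Omega$, with boundary $s\mapsto cs^2+O(s^3)$, $c\neq0$.
\end{itemize}
The second option is impossible, because $S$ is the support of $\sigma|_S$. In the last two, after a rotation, $S\subset\{|\im\zeta|\le C|\zeta|^{3/2}\}$ near $0$. Hence $\cE(p,p)<\infty$. \qed

\subsection{Proof of Corollary~\ref{Cor}}
(I) Integration by parts gives
\[
\log\cE_*(p)=\frac N{1+M}+\int_0^M\frac{\mu(\{t_p\le t\})}{(1+t)^2}\,dt .
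\]
The ratio $\mu(\{t_p\le t\})/t$ is at most $1$, depends only on $t/M$, and tends to $q$ as $t/M\to0$. So $\log\cE_*(p)=(q+o(1))\log N$. Now use Theorem~\ref{ThmFinite}(I) with $s=\pm1$ and Markov's inequality. The choice $\nu_0=(1/q-1)\sigma$ gives $\mu=qM\sigma$ for $0<q\le1$, and $q=0$ at any point off a droplet.

(II) Here $\Omega$ is the union of the caps \cite{BDSW}, so \eqref{cap} gives \eqref{product}. Suppose that two caps $D_1,D_2$ touch at $p$. Let $S_j=\Ch\setminus D_j$, and let $S_j^0$ be the hemisphere tangent to $S_j$ at $p$ on the same side. The two hemispheres are complementary, so almost everywhere
\[
\mathbf 1_S=(\mathbf 1_{S_1}-\mathbf 1_{S_1^0})+(\mathbf 1_{S_2}-\mathbf 1_{S_2^0}).
\]
Thus $\cE(p,p)=\kappa_1\kappa_2$, where $\kappa_j$ is \eqref{kappa} for $S_j$. Write $\sd(\cdot,a_j)=\sin s$, with $s$ the arc length from $a_j$. By \eqref{cap}, $\kappa_j$ is half the derivative of $1-\alpha_j/\sin^2s$ at $\sin^2s=\alpha_j$, which equals $\sqrt{(1-\alpha_j)/\alpha_j}$.

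(III) By Theorem~\ref{ThmLimit}(I), the limit is $\cH(z)$. Rotate a point of the disc to $0$. We have
\[
-\frac{\log\cH(z)}{1+|z|^2}=\int_\Omega\frac1{|1-z/\zeta|^2}\,\frac{dA(\zeta)}{|\zeta|^2(1+|\zeta|^2)} .
\]
The Taylor coefficients in $z,\bar z$ are all the mixed moments of the bounded variable $1/\zeta$ under a finite measure equivalent to $\sigma|_\Omega$. By the Stone--Weierstrass theorem they determine $\Omega$ up to a null set. They therefore determine $S$, the support of $\sigma|_S$. \qed

\section{Concluding remarks}\label{S6}
The overlaps combine a local random factor with a global deterministic one. The latter is the exponential transform, and it contains both the exponents and the constants found in \cite{N}. We close with questions that are not settled here.
\begin{enumerate}
\item For a diffuse charge and $0<q<1$, we have determined the order of $\cO_{1,1}$ but not its limit law. Lemma~\ref{LemFar} reduces this to finding the local limit of the eigenvalues.
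\item Theorem~\ref{ThmLimit}(III) concerns distances $O(M^{-1/2})$ from a cusp or a double point. Further away the droplet has microscopic width, and we expect the law of the weakly non-unitary regime, multiplied by $\cE(p,p)$. Theorem~\ref{ThmFinite} gives only the order of magnitude there.
\item The proof of Lemma~\ref{LemLagrange} uses $m^w\le m$, which comes from the determinantal structure. Orthogonal and symplectic analogues would need a substitute.
\end{enumerate}

\end{document}
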